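# High-Dimensional Bayesian Optimization with Unknown Factor Graphs of Unknown Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a Bayesian optimization algorithm for sums of overlapping factors that receives only the maximum factor size $k$ and the regularity of the factors. On *every* factor graph, its cumulative regret is polynomial in the dimension $d$ and optimal in the number $n$ of evaluations, up to logarithms. For Matérn-$\nu$ factors the rate is $n^{(\nu+k)/(2\nu+k)}$. For fixed $k$, its running time is $(dn)^{O(w+1)}$, where $w$ is the smallest treewidth of a function within the statistical resolution of the objective. The algorithm knows neither the graph nor $w$, and interactions may be arbitrarily weak. If a constant bound on $w$ is supplied, the regret improves to $\tilde O(d^2\sqrt{n\gamma_n})$ for any kernel with information gain $\gamma_n$. Under standard complexity assumptions, polynomial time is impossible on graph classes of unbounded treewidth, and adapting to the treewidth is impossible without a bound on the factor size.

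## 1 Introduction

*Bayesian optimization* (BO) seeks the maximum of an unknown function $f$ from noisy evaluations. In general, both the number of evaluations and the cost of choosing them grow exponentially with the dimension. Additive models address both problems. Kandasamy, Schneider, and Póczos (2015) use disjoint groups of inputs. Hoang et al. (2018) and Rolland et al. (2018) let the groups overlap and choose queries by message passing on a factor graph. The hope is that the factor size alone governs the rate of regret, while the treewidth governs the computation.

The published guarantees do not establish this when the graph is unknown. The regret bound for the DEC-HBO algorithm of Hoang et al. requires the true graph, exact maximization of the acquisition function, and a condition on the factors' posterior variances (their Assumption 4). Bardou, Thiran, and Begin (2024) build on that bound. In practice the graph is fitted to the data (Gardner et al. 2017; Han, Arora, and Scarlett 2021). Ziomek and Bou-Ammar (2023) observe that data collected during optimization can mislead such a fit. They use random trees instead, and their bound contains the resulting model mismatch.

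This paper proves that the hope can be realized with no knowledge of the graph. Our *annealed high-dimensional BO* (ANN-HBO) algorithm has the following properties.

- Its regret has the optimal rate on every factor graph, and its running time adapts to the unknown *effective treewidth* (Theorem 1 and Corollary 1). This quantity can be small even when the true graph is complete.
- Given a constant bound on that width, it runs in polynomial time for any kernel. Its regret bound is then within a factor $\tilde O(d^{3/2})$ of that of exhaustive elimination over the whole domain (Theorem 2).

ANN-HBO never tries to identify the graph. It tracks the Gibbs distribution proportional to $e^{\beta f}$ as $\beta$ grows, and fits a new tree model at each temperature. Three ideas make this work. First, cooling shrinks the model's additive error and fresh evaluations reset its multiplicative error, so neither accumulates. Second, hidden copies of variables let us assemble separators that need not belong to any common junction tree. Third, a proposed separation can be certified on an exponentially large near-optimal set by testing a short list of near-optimal points. This certificate is what makes the regret bound hold on all graphs.

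## 2 Background and Notations

### 2.1 Noisy Zeroth-Order Optimization

We first take the domain $\mathcal D=[K]^d$ with $d,K\ge2$. Section 4 treats $[0,1]^d$. A query $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. The cumulative regret is $R_n=\sum_{t\le n}(\max f-f(x_t))$.

We are given $\sigma$, a positive number $\Delta\ge\max f-\min f$, and a kernel $\kappa$ whose reproducing kernel Hilbert space (RKHS) norm satisfies $\|f\|_\kappa\le1$. Any other norm bound is absorbed by scaling $\kappa$. We are also given $\gamma\ge\max(1,\gamma_n)$, where
$$\gamma_n=\max_{x_1,\dots,x_n}\tfrac12\ln\det\big(\mathbf I+\sigma^{-2}(\kappa(x_i,x_j))_{i,j}\big).$$

Running time counts real arithmetic operations, comparisons, random draws, and evaluations of $\kappa$ and of elementary functions. The notation $\tilde O$ treats $k$ as fixed and hides logarithms of $d,K,n,1/\delta$ and $2+\Delta/\sigma$.

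We write $x^A$ for the components of $x$ in $A\subseteq[d]$, and $p_A$ or $p(x^A)$ for a marginal of a distribution $p$. Conditionals on null events are uniform.

### 2.2 Existing No-Regret Algorithms

The elimination algorithm of Li and Scarlett (2022) has regret $\tilde O(\sqrt{d\,n\gamma_n})$, but it searches all $K^d$ inputs. The efficient algorithms of Amin, Kearns, and Syed (2011) and of Mutný and Krause (2018) are given the decomposition. Agarwal et al. (2024) allow an unknown graph, but they observe each factor separately and obtain the rate $n^{2/3}$. Rajpal et al. (2023) learn the graph from additional Hessian queries.

Learning the graph first cannot give the optimal rate. On $\{\pm1\}^3$, let $f=x_1x_2\pm\epsilon x_jx_3$ with $j\in\{1,2\}$ unknown. Identifying $j$ takes $\Omega(\epsilon^{-2})$ queries with $x_1\ne x_2$, each of regret at least $2$. Ignoring the weak factor costs order $\epsilon n$. For $\epsilon=n^{-1/3}$, both costs are of order $n^{2/3}$.

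## 3 Problem Formulation

### 3.1 Unknown Factor Graph Representation

**Assumption 1.** $f(x)=\sum_{I\in\mathcal U}f_I(x^I)$ for an unknown family $\mathcal U$ of nonempty subsets of $[d]$, each of size at most a known $k\le d$.

The *interaction graph* of a decomposition joins two inputs when they share a factor. A function has treewidth at most $w$ if some decomposition of it has an interaction graph of treewidth at most $w$.

**Definition 1.** The *resolution* is $\rho=\sigma\sqrt{\gamma/n}$. The *effective treewidth* $w$ of $f$ is the least treewidth of a function $f^\circ$ with $\|f-f^\circ\|_\infty\le\rho$.

The effective treewidth never exceeds the true one. For example, pairwise factors of magnitude $2^{-|i-j|}$ give a complete graph, yet $w=O(\log(2+d/\rho))$.

### 3.2 Tree Surrogates

ANN-HBO keeps a trial width $b$. Its parameters are
$$N=K^d,\qquad M=10^9d^4K^{9d\ln d},\qquad \zeta=M^{-15},\qquad \Psi=(14d\ln d)^k,$$
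$$\Lambda=2^{17}bd\ln d,\qquad \theta_0=\frac1{2\Lambda},\qquad \xi_0=\frac\zeta\Lambda,\qquad \theta_1=\frac{\theta_0}{9d\Psi},\qquad \xi_1=M^{-55}.$$
We will always have $b\le2d$. It follows that $M\ge512\Lambda$, $\theta_1\ge1/M$ and $\xi_1\le\xi_0$.

**Definition 2.** A *surrogate of width $b$* is a Markov chain on a rooted tree with at most $7d\ln d$ nodes and at most $K^{7b}$ states per node. It has at most $M$ configurations of positive probability, called *runs*. A run outputs a point $x\in\mathcal D$, each component of which is a function of the state of one node. We write $q(x)$ for the law of the output.

Let $p\propto e^{\beta f}$. We call $q$ *valid at $\beta$* if
$$p(x)\le2(q(x)+\zeta)\quad\text{and}\quad q(x)\le2(p(x)+\zeta)\qquad\text{for all }x.\tag{1}$$
A point is *safe* if $q(x)\ge4\zeta$. For valid $q$, unsafe points have $p(x)<10\zeta$, and safe points satisfy
$$q(x)/4\le p(x)\le4q(x),\qquad \max f-f(x)\le15(\ln M)/\beta.\tag{2}$$
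The last inequality holds because $\zeta\le p(x)\le e^{-\beta(\max f-f(x))}$. Only safe points will be queried.

We compare distributions as in approximate differential privacy (Dwork et al. 2006). For $i\in\{0,1\}$, let $\mathrm{dist}_i(u,v)$ be the least $m\ge0$ such that, for all events $E$,
$$u(E)\le e^{m\theta_i}(v(E)+m\xi_i)\quad\text{and}\quad v(E)\le e^{m\theta_i}(u(E)+m\xi_i).$$
Thus $\mathrm{dist}_0\le\mathrm{dist}_1$. For disjoint $S,P,Q$, put $u^\otimes=u(x^S)\,u(x^P|x^S)\,u(x^Q|x^S)$. The *defect* of conditional independence is
$$\mathrm{def}_i(u;P,Q|S)=\mathrm{dist}_i(u_{S\cup P\cup Q},u^\otimes).$$

### 3.3 Annealed HBO (ANN-HBO)

Let $L=1+\lceil\log_2(1+\Delta/\rho)\rceil$ and $\delta_0=\delta/(3L)$, where $\delta\in(0,1)$ is the allowed failure probability.

**Estimation.** To *estimate $f$ on a finite pool $\mathcal P$ to accuracy $\eta$*, set $\lambda=1+\sqrt{2\ln(2|\mathcal P|/\delta_0)}$ and start a fresh Gaussian process (GP) with kernel $\kappa$. Query the pool point of largest posterior variance until all posterior standard deviations on $\mathcal P$ are at most $\eta/\lambda$. Return the posterior mean $\mu$. This is the batch procedure of Vakili et al. (2021a) and Li and Scarlett (2022).

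**Main loop.** Start with $\beta=1/(2\Delta)$, $b=1$ and the uniform surrogate, which is valid. Repeat the following, stopping as soon as $n$ queries have been made.

- Set $\eta=\theta_1/(32\beta)$. If $\eta<\rho$, spend all remaining queries on the output of the most probable run of $q$.
- Otherwise make an *attempt*, consisting of Steps 1–3 below. If it succeeds, replace $q$ by the new surrogate $q'$ and $\beta$ by $4\beta$. If it fails, double $b$.

An attempt aims at $p'\propto e^{4\beta f}\propto p^4$.

**Step 1: Small marginals.** For every $A$ with $|A|\le7b$ and every $a\in[K]^A$, compute $F_A(a)=\sum_{x:x^A=a}q(x)^4$. If it is positive, draw $r$ independent points $x_1,\dots,x_r$ from the law proportional to $q(x)^4\mathbf 1\{x^A=a\}$. Lemma 3 specifies $r$. Estimate $f$ to accuracy $\eta$ on the pool of all safe draws, and set
$$u_A(a)=\frac{F_A(a)}r\sum_{i=1}^r\mathbf 1\{x_i\text{ safe}\}\frac{e^{4\beta\mu(x_i)}}{q(x_i)^4},$$
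with $u_A(a)=0$ if $F_A(a)=0$. Normalize $u_A$ to a distribution $\tau_A$, taken uniform if $u_A=0$.

**Step 2: A new tree.** Fix $S$ with $|S|\le b$. A set $X\subseteq[d]\setminus S$ with $1\le|X|\le2b$ is *$S$-tied* if $\mathrm{def}_1(\tau_{S\cup X};X_1,X_2|S)>4$ for every split of $X$ into nonempty parts $X_1,X_2$. Singletons are tied. The *$S$-classes* are the connected components of the hypergraph of $S$-tied sets.

Build a tree whose nodes are pairs $(C,W)$ of disjoint sets, starting from $([d],\emptyset)$ at depth $0$. A node generates $x^C$ given $x^W$. If $|C|\le b$, it is a leaf and draws $x^C$ from $\tau_{C\cup W}(\cdot|x^W)$. Otherwise its *target* is $C$ at even depth and $W$ at odd depth, and it proceeds as follows.

1. Find $S$ with $|S|\le b$ such that each $S$-class contains at most half of the target. If there is none, the attempt fails.
2. Group the classes into sides $P,Q$, each containing at most two thirds of the target. To do so, add classes to $P$ in decreasing order of their share until $P$ holds a third or the classes run out.
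3. Create the children $(C\cap P,(W\cap P)\cup S)$ and $(C\cap Q,(W\cap Q)\cup S)$, omitting a child whose first set is empty.

To generate, the node draws $x^{S\setminus W}$ from $\tau_{W\cup S}(\cdot|x^W)$, outputs $x^{C\cap S}$, and runs its children independently. The values on $S\setminus(C\cup W)$ are *hidden copies*: they are passed to the children but never output. The root defines $q'$.

**Step 3: Certification.** Do the following for the triple $(S,P,Q)$ of each internal node. For $x,y$ with $x^S=y^S$, let $x',y'$ be obtained by exchanging their $Q$-components, and put
$$h(x,y)=f(x)+f(y)-f(x')-f(y').$$

Consider pairs of runs of the *old* surrogate $q$. The weight of a pair is the product of the two probabilities if the outputs agree on $S$, and zero otherwise. For every way of fixing both runs at up to $2k$ nodes, compute the completion of largest weight, breaking ties lexicographically node by node. If its weight is at least $M^{-12}$, its outputs form a *test pair* $(x,y)$.

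The attempt fails if one of $x,y,x',y'$ is unsafe for some test pair. Otherwise, estimate $f$ to accuracy $\eta$ on all these points, in one batch for all nodes. Let $\hat h$ be $h$ computed with $\mu$ in place of $f$. The attempt succeeds if $\beta|\hat h|\le2049\,bd\theta_1$ on every test pair.

**Remark.** Refitting a graphical model along a cooling schedule is the idea behind Boltzmann estimation-of-distribution algorithms (Mühlenbein, Mahnig, and Ochoa 1999). Partitioning variables by independence tests is due to Narasimhan and Bilmes (2004), and testing only small sets is due to Chechetka and Guestrin (2007). The balanced recursion is the standard one for approximating treewidth (see Cygan et al. 2015, Chapter 7).

## 4 Optimal Regret in Adaptive Time

### Discrete Input Space

**Theorem 1.** *Under Assumption 1, let $w$ be the effective treewidth of $f$. With probability at least $1-\delta$, ANN-HBO has regret*
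$$R_n=\tilde O\Big(\big((w+1)^2d^{k+3}\sigma+\Delta\big)\sqrt{n\gamma}\Big)$$
*and running time $(dK)^{O(k(w+1))}\,\mathrm{poly}(n,L,\log(1/\delta))$.*

Since $w<d$, the factor in front of $\sqrt{n\gamma}$ is polynomial in $d$ on every graph. The treewidth enters only the exponent of the running time.

**Theorem 2.** *Suppose that a bound $\bar w<d$ on the effective treewidth is known. Run ANN-HBO with $b=\bar w+1$ and $\theta_1=\theta_0$, omitting Step 3. Then, without Assumption 1 and with probability at least $1-\delta$,*
$$R_n=\tilde O\Big(\big((\bar w+1)^2d^2\sigma+\Delta\big)\sqrt{n\gamma}\Big),$$
*and the running time is $(dK)^{O(\bar w+1)}\,\mathrm{poly}(n,L,\log(1/\delta))$.*

The time bounds are proved in Appendix A and the regret bounds in Appendix B.

### Continuous Input Space

The grid size $K$ enters the regret only through logarithms and $\gamma$. We can therefore discretize finely without affecting the rate.

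**Corollary 1.** *Let Assumption 1 hold on $[0,1]^d$. Fix $k$, $\sigma$, $\delta$, the kernel parameters and $B$. Suppose that the factors lie in one of the following known classes.*

| Factors | Rate $r_n$ |
|---|---|
| Matérn-$\nu$ RKHS with $\nu>1/2$, and $\sum_I\lVert f_I\rVert^2\le B^2$ | $n^{(\nu+k)/(2\nu+k)}$ |
| Squared exponential RKHS, and $\sum_I\lVert f_I\rVert^2\le B^2$ | $n^{1/2}$ |
| 1-Lipschitz and bounded by 1 | $n^{(k+1)/(k+2)}$ |

*With probability at least $1-\delta$, ANN-HBO has regret $\tilde O((w+1)^2d^{3k/2+3}r_n)$ and runs in time $(dn)^{O(w+1)}$. If the interaction graph has treewidth at most a known constant, the variant in Theorem 2 has regret $\tilde O(d^{k/2+2}r_n)$ and runs in polynomial time.*

Appendix C gives the proof. Each rate $r_n$ is a minimax lower bound already for one known factor (Scarlett, Bogunovic, and Cevher 2017; Kleinberg, Slivkins, and Upfal 2008).

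**Remark.** Theorem 1 also covers the Bayesian model of Hoang et al. (2018) with squared exponential priors, without their Assumption 4. Expanding $e^{x\cdot y/\ell^2}$ in monomials writes the prior kernel as $\sum_je_j(x)e_j(y)$, where $j$ ranges over multi-indices and $\ell$ is the length-scale. A draw is $\sum_jg_je_j$ with standard normal $g_j$. In the RKHS of
$$\sum_j2^{|j|}e_j(x)e_j(y)=e^{(\|x\|^2+\|y\|^2)/2\ell^2}\,e^{-\|x-y\|^2/\ell^2},$$
its squared norm has mean at most $2^k$. This is a squared exponential kernel with bounded multipliers, so its information gain is polylogarithmic. By Markov's inequality, for fixed $d$ and $\delta$ the regret is $\tilde O(\sqrt n)$ with probability at least $1-2\delta$.

## 5 Limits and Discussion

**Theorem 3.** *Let $\sigma=1$, let $c\ge1$ be a constant, and let all guarantees below hold with probability at least $2/3$.*

*(a) Let $\mathcal G$ be a recursively enumerable class of graphs of unbounded treewidth. Suppose that an algorithm, given $G\in\mathcal G$, runs in time $(dKn)^c$ and has regret at most $(dK)^cn^{1-1/c}$ for all sums of $\{0,1\}$-valued edge factors. Then every problem in W[1] has a randomized fixed-parameter algorithm.*

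*(b) Let $K=2$ and $\Delta=1$. Suppose that an algorithm has regret at most $(d\gamma)^cn^{1-1/c}$ for every kernel and every $f$ with $\|f\|_\kappa\le1$, and runs in time $(dn)^c$ whenever $f$ has treewidth $0$. Then NP $\subseteq$ BPP.*

Appendix D gives the proof. Part (a) is a direct consequence of Grohe's (2007) theorem. Under its complexity assumption, ANN-HBO runs in polynomial time on every such graph class that admits an efficient algorithm at all, even one that is told the graph. Part (b) shows that no generic doubling trick turns Theorem 2 into Theorem 1, because the factor size must be used.

Our results are theoretical. The constants are far too large for direct use, and we do not claim that the powers of $d$ are optimal. The GP regression is centralized.

## 6 Conclusion

For sums of small overlapping factors, the factor size and smoothness determine the optimal rate of regret, and the effective treewidth bounds the computation needed to attain it. One algorithm achieves both without knowing the graph or its width. It remains open whether the extra factor $d^{k+1}$ paid for certification can be replaced by a fixed power of $d$.

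## References

- Agarwal, A.; Agarwal, A.; Masoero, L.; and Whitehouse, J. 2024. Multi-armed bandits with network interference. arXiv:2405.18621.
- Amin, K.; Kearns, M.; and Syed, U. 2011. Graphical models for bandit problems. *UAI*.
- Bardou, A.; Thiran, P.; and Begin, T. 2024. Relaxing the additivity constraints in decentralized no-regret high-dimensional Bayesian optimization. *ICLR*.
- Chechetka, A., and Guestrin, C. 2007. Efficient principled learning of thin junction trees. *NIPS*.
- Cygan, M., et al. 2015. *Parameterized Algorithms*. Springer.
- Dwork, C.; Kenthapadi, K.; McSherry, F.; Mironov, I.; and Naor, M. 2006. Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*.
- Eppstein, D. 1998. Finding the k shortest paths. *SIAM J. Comput.* 28(2).
- Gardner, J.; Guo, C.; Weinberger, K.; Garnett, R.; and Grosse, R. 2017. Discovering and exploiting additive structure for Bayesian optimization. *AISTATS*.
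- Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *JACM* 54(1).
- Han, E.; Arora, I.; and Scarlett, J. 2021. High-dimensional Bayesian optimization via tree-structured additive models. *AAAI*.
- Hoang, T. N.; Hoang, Q. M.; Ouyang, R.; and Low, K. H. 2018. Decentralized high-dimensional Bayesian optimization with factor graphs. *AAAI*.
- Kandasamy, K.; Schneider, J.; and Póczos, B. 2015. High dimensional Bayesian optimisation and bandits via additive models. *ICML*.
- Kleinberg, R.; Slivkins, A.; and Upfal, E. 2008. Multi-armed bandits in metric spaces. *STOC*.
- Li, Z., and Scarlett, J. 2022. Gaussian process bandit optimization with few batches. *AISTATS*.
- Mühlenbein, H.; Mahnig, T.; and Ochoa, A. 1999. Schemata, distributions and graphical models in evolutionary optimization. *J. Heuristics* 5.
- Mutný, M., and Krause, A. 2018. Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. *NeurIPS*.
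- Narasimhan, M., and Bilmes, J. 2004. PAC-learning bounded tree-width graphical models. *UAI*.
- Rajpal, M., et al. 2023. Dependency structure search Bayesian optimization for decision making models. arXiv:2308.00629.
- Rolland, P.; Scarlett, J.; Bogunovic, I.; and Cevher, V. 2018. High-dimensional Bayesian optimization via additive models with overlapping groups. *AISTATS*.
- Scarlett, J.; Bogunovic, I.; and Cevher, V. 2017. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Srinivas, N.; Krause, A.; Kakade, S.; and Seeger, M. 2010. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.
- Vakili, S.; Bouziani, N.; Jalali, S.; Bernacchia, A.; and Shiu, D. 2021a. Optimal order simple regret for Gaussian process bandits. *NeurIPS*.
- Vakili, S.; Khezeli, K.; and Picheny, V. 2021b. On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
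- Ziomek, J., and Bou-Ammar, H. 2023. Are random decompositions all we need in high dimensional Bayesian optimisation? *ICML*.

## Appendix A: Time Complexity

The old surrogate has width at most the current $b$, since $b$ never decreases.

**Step 1.** The value $q(x)^4$ is the probability that four independent runs all output $x$. Agreement of their outputs is a constraint at individual nodes, and so is $x^A=a$. Sum-product on a tree with $K^{28b}$ states per node therefore computes $F_A(a)$ and gives exact samples. Sum-product also computes $q(x)$. There are $J\le(2dK)^{7b}$ pairs $(A,a)$.

**Step 2.** There are $d^{O(b)}$ tests, on tables of size at most $K^{3b}$. An inequality $u(E)\le cv(E)+c'$ holds for all $E$ exactly when $\sum_a(u(a)-cv(a))_+\le c'$. Each test thus takes time linear in the table size.

**Step 3.** For each internal node there are at most $(1+7d\ln d\cdot K^{14b})^{2k}$ ways of fixing states. Max-product finds each lexicographically first optimum, one node at a time.

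GP regression is polynomial in $n$ and the pool size. Appendix B shows that there are at most $L$ attempts and that, with probability at least $1-\delta$, $b\le\max(1,2w)$ in Theorem 1 and $b=\bar w+1$ in Theorem 2. The time bounds follow. The pool sizes above also give $\lambda^2=\tilde O(b)$.

## Appendix B: Proof of Theorems 1 and 2

**Lemma 1.** *The following hold for both distances and their defects.*

*(a) The triangle inequality holds. Applying one Markov kernel to both arguments, for example a marginalization, does not increase the distance.*

*(b) For laws $u,v$ of a pair $(a,e)$, $\mathrm{dist}(u,\,u(a)v(e|a))\le2\,\mathrm{dist}(u,v)$.*

*(c) For a law $\pi$ of $(a,c)$ and kernels $g,g'$,*
$$\mathrm{dist}\big(\pi(a,c)g(e|a),\,\pi(a,c)g'(e|a)\big)\le\mathrm{dist}\big(\pi(a)g(e|a),\,\pi(a)g'(e|a)\big).$$

*(d) $|\mathrm{def}(u;P,Q|S)-\mathrm{def}(v;P,Q|S)|\le4\,\mathrm{dist}(u,v)$.*

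*Proof.* For (a), use $e^{m\theta}(e^{m'\theta}(z+m'\xi)+m\xi)\le e^{(m+m')\theta}(z+(m+m')\xi)$. Integrating over level sets extends the defining inequalities from events to $[0,1]$-valued functions, which gives the claim about kernels.

For (b), pass through $v=v(a)v(e|a)$ and use (a). For (c), append $c$ using the kernel $\pi(c|a)$.

For (d), start from $u^\otimes=u(x^{S\cup P})u(x^Q|x^S)$. Replacing the second factor by $v(x^Q|x^S)$ costs at most $2\,\mathrm{dist}(u,v)$, by (c) and (b). Replacing the first then costs at most $\mathrm{dist}(u,v)$. So $\mathrm{dist}(u^\otimes,v^\otimes)\le3\,\mathrm{dist}(u,v)$, and the triangle inequality gives (d). ∎

**Lemma 2.** *Estimation to accuracy $\eta$ makes at most $2\gamma(1+\lambda^2\sigma^2/\eta^2)$ queries. If it finishes, then $|\mu-f|\le\eta$ on the pool with probability at least $1-\delta_0$, conditionally on the past.*

*Proof.* Each query has posterior variance above $(\eta/\lambda)^2$. After $t\le n$ queries, the chain rule for the log-determinant gives $\frac t2\ln(1+\eta^2/(\lambda\sigma)^2)\le\gamma$. The count follows from $\ln(1+z)\ge z/(1+z)$.

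The queries depend only on the pool. Write $\mu(x)=\sum_ia_iy_i$, where the $y_i$ are the observations. The posterior variance at $x$ is
$$\Big\|\kappa(x,\cdot)-\sum_ia_i\kappa(x_i,\cdot)\Big\|_\kappa^2+\sigma^2\|a\|^2.$$
So the bias of $\mu(x)$ and its Gaussian standard deviation are both at most $\eta/\lambda$. A union bound over the pool completes the proof. ∎

Lemmas 3–5 and 7 concern one attempt that starts with a valid $q$.

**Lemma 3.** *For a suitable $r=O(\theta_1^{-2}\log(J/\delta_0))$, with probability at least $1-2\delta_0$,*
$$\mathrm{dist}_1(\tau_A,p'_A)\le3/4\qquad\text{for all }|A|\le7b.\tag{3}$$

*Proof.* Define $\bar u_A$ like $u_A$, with $p(x_i)^4$ in place of $e^{4\beta\mu(x_i)}$. By (2), its summands lie in $[0,256]$. By Hoeffding's inequality, for a suitable $r$ and with probability at least $1-\delta_0$, every pair $(A,a)$ satisfies
$$\Big|\bar u_A(a)-\sum_{x\text{ safe},\ x^A=a}p(x)^4\Big|\le2^{-12}\theta_1F_A(a).$$

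Safe points have $q^4\le256p^4$. Unsafe points have $q^4\le256\zeta^4$ and $p^4\le10^4\zeta^4$. Let $Z=\sum_xp(x)^4\ge N^{-3}$ and $v=\bar u_A/Z$. Then every event $E$ satisfies
$$|v(E)-p'_A(E)|\le\tfrac{\theta_1}{16}p'_A(E)+10001N^4\zeta^4\le\tfrac{\theta_1}{16}p'_A(E)+\tfrac{\xi_1}2.$$
In particular, the total mass of $v$ is within $\theta_1/8$ of $1$.

On the event of Lemma 2, $u_A$ equals a constant multiple of $v$ up to entrywise factors $e^{\pm4\beta\eta}=e^{\pm\theta_1/8}$. Hence $\tau_A$ is within factors $e^{\pm\theta_1/2}$ of $v$. Each of $\tau_A(E)$ and $p'_A(E)$ is therefore at most $e^{5\theta_1/8}$ times the sum of the other and $\xi_1/2$. ∎

**Lemma 4.** *Assume (3) and $b\ge w+1$. Then Step 2 does not fail. Moreover, for each of its triples $(S,P,Q)$ and each nonempty $V\subseteq[d]\setminus S$,*
$$\mathrm{def}_1(p';V\cap P,V\cap Q|S)\le1024\,b|V|.$$

*Proof.* All distances here are $\mathrm{dist}_1$. Take $f^\circ$ from Definition 1, with interaction graph $G$ of treewidth $w$, and let $p^\circ\propto e^{4\beta f^\circ}$. Separation in $G$ implies conditional independence under $p^\circ$. Since $\rho\le\eta$, the ratio $p^\circ/p'$ lies within $e^{\pm\theta_1/4}$. So $\mathrm{dist}(p^\circ,p')\le1/4$ and $\mathrm{dist}(\tau_A,p^\circ_A)\le1$.

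*Balanced separators.* A set that meets two components of $G-S$ has a split with zero defect under $p^\circ$. By Lemma 1(d), it is not tied. Every $S$-class therefore lies in one component of $G-S$. For any target, a graph of treewidth $w$ has a set of at most $w+1$ vertices whose removal leaves at most half of the target in each component (Cygan et al. 2015, Chapter 7). Thus Step 2 does not fail.

*Small sets.* Let $X\subseteq[d]\setminus S$ with $|X|\le2b$. A piece of $X$ that is not tied has a split of defect at most $4$ under its table, hence at most $8$ under $p^\circ$. Split repeatedly until all pieces are tied, each time making the two new pieces independent given $x^S$. By Lemma 1(c), each of the fewer than $2b$ splits costs at most $8$. Every tied piece lies in $P$ or in $Q$, so the final law has zero defect across $P,Q$. By Lemma 1(d),
$$\mathrm{def}(p^\circ;X\cap P,X\cap Q|S)\le64b.\tag{4}$$

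*Large sets.* Root a tree decomposition of $G$ with bags of size at most $b$. Mark one bag containing each element of $V$, and close the marked set under lowest common ancestors. At most $2|V|-1$ bags are marked. List them as $\mathcal B_1,\mathcal B_2,\dots$ with ancestors first.

Let $\mathcal B_j^-$ be the nearest marked proper ancestor of $\mathcal B_j$, with $\mathcal B_1^-=\emptyset$. By the closure property, every marked bag in the branch below $\mathcal B_j^-$ that contains $\mathcal B_j$ is $\mathcal B_j$ or one of its descendants. So $\mathcal B_j^-$ separates $\mathcal B_j$ from all earlier bags.

Put $Y_j=\mathcal B_j^-\setminus S$ and $X_j=\mathcal B_j\setminus(\mathcal B_j^-\cup S)$. The marginal of $p^\circ$ on $S$ and the marked bags is then
$$p^\circ(x^S)\prod_jp^\circ(x^{X_j}|x^{Y_j\cup S}).$$
Working from the last factor to the first, replace factor $j$ by
$$p^\circ(x^{X_j\cap P}|x^{(Y_j\cap P)\cup S})\;p^\circ(x^{X_j\cap Q}|x^{(Y_j\cap Q)\cup S}).$$
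At that moment the earlier variables still have law $p^\circ$, and the later factors form a common kernel. Since $|X_j\cup Y_j|\le2b$, Lemma 1(a)–(c) and (4) bound the cost by $128b$.

The final law has zero defect across $P,Q$. Its distance from the corresponding marginal of $p'$ is at most $128b(2|V|-1)+1/4\le256b|V|$. Marginalize to $S\cup V$ and apply Lemma 1(d). ∎

The next lemma makes no assumption about treewidth.

**Lemma 5.** *Assume (3). Suppose that Step 2 finishes and that, at each internal node, the set $V=(C\cup W)\setminus S$ satisfies*
$$\mathrm{def}_0(p';V\cap P,V\cap Q|S)\le1024\,b|V|.\tag{5}$$
*Then $q'$ is a surrogate of width $b$ that is valid at $4\beta$.*

*Proof.* By induction, $|W|\le5b$ at even depths and $|W|\le6b$ at odd depths, because $\frac23\cdot6b+b=5b$. A node at depth $j$ has $1\le|C|\le d(2/3)^{j/2}$, so there are at most $7\ln d$ levels. The sets $C$ on one level are disjoint.

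Take a node's state to be its values on $W\cup S$, or on $C\cup W$ at a leaf. An internal node draws at most $b<|C|$ hidden copies, so there are at most $K^{d+7d\ln d}\le M$ runs. Each component of $x$ is output at exactly one node. This verifies Definition 2.

Let $g_v(x^C|x^W)$ be the kernel generated by node $v$, and put
$$e_v=\mathrm{dist}_0\big(p'(x^{C\cup W}),\,p'(x^W)g_v(x^C|x^W)\big).$$
At a leaf, $e_v\le2$ by Lemma 1(b). At an internal node, transform $p'(x^{C\cup W\cup S})$ in three stages.

1. Replace it by
$$p'(x^{W\cup S})\,p'(x^{C\cap P}|x^{(W\cap P)\cup S})\,p'(x^{C\cap Q}|x^{(W\cap Q)\cup S}).$$
By (5) and Lemma 1(b), this costs at most $2048b|V|\le14336\,b|C|$, since $|V|\le7|C|$.
2. Replace the two conditionals by the children's kernels. The variables they condition on have law $p'$. By Lemma 1(c), this costs at most the sum of the children's errors.
3. Replace $p'(x^{W\cup S})$ by $p'(x^W)\tau_{W\cup S}(x^{S\setminus W}|x^W)$. This costs at most $2$.

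Summing out the hidden copies shows that $e_v$ is at most $14338\,b|C|$ plus the children's errors. Hence $\mathrm{dist}_0(p',q')\le14338\,bd\cdot7\ln d\le\Lambda$. Since $\Lambda\theta_0=1/2$ and $\Lambda\xi_0=\zeta$, (1) holds for $p'$ and $q'$. ∎

To analyze Step 3, consider a rooted tree with at most $m$ nodes, each having finitely many states. Let the weight $\omega$ be a product of nonnegative node and edge factors. A *pinned optimum* is the lexicographically first configuration of maximum weight among those with prescribed states at some *pinned* nodes, provided that this weight is positive. A function has *order $k$* if it is a sum of functions of at most $k$ node states each.

For $k=1$, the following argument resembles Eppstein's (1998) description of a path by its deviations from shortest paths.

**Lemma 6.** *If $h$ has order $k$ and $\omega(z)>0$, then*
$$|h(z)|\le(2m)^k\max|h(\tilde z)|,$$
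*where the maximum is over pinned optima $\tilde z$ with at most $2k$ pins and $\omega(\tilde z)\ge\omega(z)$.*

*Proof.* Once the pinned states are fixed, the weight factorizes over the components left by deleting the pinned nodes. So do the set of maximizers and its lexicographically first element. On each component, a pinned optimum therefore depends only on the adjacent pinned states.

We use induction on $k$, for all trees and weights at once. For $k=0$, $h$ is constant. For $k\ge1$, list the nodes as $v_1,v_2,\dots$ with parents first. Let $z_i$ be the optimum with $v_1,\dots,v_i$ pinned to their states in $z$. Then $\omega(z_i)\ge\omega(z)$, the configuration $z_1$ has one pin, and the last $z_i$ equals $z$.

Fix $i\ge2$ and let $v^-$ be the parent of $v_i$. The configurations $z_i$ and $z_{i-1}$ agree outside the subtree of $v_i$. Write $z_i=(y,u)$ and $z_{i-1}=(y,u')$, where $u,u'$ are the states on that subtree. The function
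$$g(\tilde y)=h(\tilde y,u)-h(\tilde y,u')$$
has order $k-1$, because the terms that do not touch the subtree cancel.

Apply the induction hypothesis to $g$ on the remaining tree, with an added factor forcing $v^-$ to its state in $z$. It gives
$$|g(y)|\le(2m)^{k-1}|g(\tilde y)|$$
for a pinned optimum $\tilde y$ with at most $2k-2$ pins and weight at least that of $y$.

By the first paragraph, $(\tilde y,u')$ is a pinned optimum of the whole tree, with one more pin at $v^-$. Likewise $(\tilde y,u)$ is one, with more pins at $v^-$ and $v_i$. Their weights are at least $\omega(z_{i-1})$ and $\omega(z_i)$, respectively. Telescoping over $i$ gives the factor $1+2(m-1)(2m)^{k-1}\le(2m)^k$. ∎

**Lemma 7.** *Assume Assumption 1 and (3), and that the estimates in Step 3, if made, are accurate to $\eta$.*

*(a) If Step 3 succeeds, then (5) holds at every internal node.*

*(b) If $b\ge w+1$, then Step 3 succeeds.*

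*Proof.* Fix a triple $(S,P,Q)$. On test pairs, $\beta|\hat h-h|\le4\beta\eta=\theta_1/8$.

(a) Test pairs satisfy $\beta|h|\le2050\,bd\theta_1$. By Assumption 1, $h$ has order $k$ as a function of the paired node states. Call $x$ *heavy* if it is output by a run of probability at least $M^{-6}$. By Lemma 6, all heavy $x,y$ with $x^S=y^S$ satisfy
$$4\beta|h(x,y)|\le8200\,bd\Psi\theta_1\le1024\,b\theta_0.\tag{6}$$

A point that is not heavy has $q(x)\le M^{-5}$, hence $p(x)\le4M^{-5}$. Since $p'\le N^3p^4$, such points have total $p'$-mass at most $256M^{-16}\le\xi_0/2$.

Let $\pi$ be the law of $(x,y)$ obtained by drawing $x^S=y^S$ from $p'$ and completing the two points independently under $p'$. Let $s(x,y)=(x',y')$. On the support of $\pi$, we have $\pi(x,y)/\pi(s(x,y))=e^{4\beta h(x,y)}$. By (6), every event $E$ satisfies
$$\pi(E)\le e^{1024b\theta_0}\pi(sE)+\xi_0.$$
Since $s$ is an involution, the same inequality holds with $E$ and $sE$ exchanged. Under $\pi$, the point $x$ has law $p'$ and $x'$ has law $(p')^\otimes$. So $\mathrm{def}_0(p';P,Q|S)\le1024b$. Marginalizing gives (5), as $V$ is nonempty.

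(b) Put $\alpha=1024\,bd\theta_1\le1/2$. Lemma 4 with $V=[d]\setminus S$ gives $\mathrm{dist}_1(p',(p')^\otimes)\le1024\,bd$.

Consider a point where the larger of these two probabilities, say $a$, is at least $M^{-49}$. Because $\xi_1\le\theta_1M^{-49}/4$, the smaller is at least $a(e^{-\alpha}-\alpha/4)\ge ae^{-2\alpha}$. At such a point,
$$\big|\ln p'-\ln(p')^\otimes\big|\le2\alpha.\tag{7}$$

A test pair has $q(x)q(y)\ge M^{-12}$. Both points are therefore safe, and $p(x)p(y)\ge M^{-12}/16$. Since $p'\ge p^4$, we get $p'(x)p'(y)\ge2^{-16}M^{-48}$, so (7) applies at $x$ and $y$. Hence
$$(p')^\otimes(x')\,(p')^\otimes(y')=(p')^\otimes(x)\,(p')^\otimes(y)\ge e^{-2}2^{-16}M^{-48}\ge M^{-49},$$
and (7) applies at $x'$ and $y'$ too.

Combining the four inequalities gives $4\beta|h|\le8\alpha$, that is, $\beta|h|\le2048\,bd\theta_1$. It follows that $p(x')p(y')\ge e^{-1}M^{-12}/16>10\zeta$, so $x'$ and $y'$ are safe. Finally, $\beta|\hat h|\le2049\,bd\theta_1$. ∎

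*Main Proof.* Initially $\eta\le\Delta$. A success divides $\eta$ by $4$ and a failure divides it by $2$. There are thus at most $L$ attempts, and their accuracies satisfy $\sum1/\eta\le2/\rho$.

Given a valid starting surrogate, Lemmas 2 and 3 show that (3) and the accuracy of Step 3 hold except with conditional probability $3\delta_0$. When they hold, Lemmas 7(a) and 5 show that a successful attempt produces a valid surrogate. A failed attempt keeps the old one. By induction and a union bound, all these events hold and all surrogates are valid with probability at least $1-\delta$.

On this event, Lemmas 4 and 7(b) show that no attempt with $b\ge w+1$ fails. So $b\le\max(1,2w)$ throughout. In the setting of Theorem 2, Lemma 4 gives (5) directly, and no attempt fails.

Let $D=480(\ln M)/\theta_1$, evaluated at the largest $b$ reached, and let $\lambda$ be the largest value used. By (2), each query of an attempt has regret at most $\min(\Delta,D\eta)$. By Lemma 2, each of the attempt's at most two batches contributes at most
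$$2\gamma\Delta+2\gamma\lambda^2\sigma^2D/\eta.$$
The final point has $q\ge1/M$, so it is safe and its regret is at most $D\rho$. Substituting $\rho=\sigma\sqrt{\gamma/n}$ gives
$$R_n\le4L\gamma\Delta+(8\lambda^2+1)D\sigma\sqrt{n\gamma}.$$

If $\gamma\le n$, the first term is at most $4L\Delta\sqrt{n\gamma}$. Otherwise $R_n\le n\Delta\le\Delta\sqrt{n\gamma}$. We have $\lambda^2=\tilde O(b)$, with $D=\tilde O(bd^{k+3})$ in Theorem 1 and $D=\tilde O(bd^2)$ in Theorem 2. Both regret bounds follow. ∎

## Appendix C: Proof of Corollary 1

For the two RKHS classes, let $\kappa_I$ be the unit-variance kernel on $x^I$, and take $\kappa=B^2\sum_{1\le|I|\le k}\kappa_I$. This kernel does not depend on $\mathcal U$, and $\|f\|_\kappa\le1$.

The map $\mathbf A\mapsto\ln\det(\mathbf I+\mathbf A)$ is subadditive on positive semidefinite matrices. Multiplying a kernel by an integer has the same effect on the log-determinant as repeating each query that many times. So
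$$\gamma_n(\kappa)\le d^k\max_I\gamma_{\lceil B^2\rceil n}(\kappa_I).$$
The maximum is $\tilde O(n^{k/(2\nu+k)})$ for Matérn kernels (Vakili et al. 2021b) and $O(\log^{k+1}n)$ for squared exponential kernels (Srinivas et al. 2010). We may therefore choose $\gamma$ with $\sqrt{n\gamma}=\tilde O(d^{k/2}r_n)$.

The bound $|f(x)-f(y)|\le\|\kappa(x,\cdot)-\kappa(y,\cdot)\|_\kappa=O(d^{k/2}\|x-y\|_\infty^{1/2})$ shows that a grid with $K=\mathrm{poly}(d,n)$ adds at most $1$ to the regret.

For Lipschitz factors, use a grid with $K=\lceil n^{1/(k+2)}\rceil+1$, which adds $O(|\mathcal U|r_n)$ to the regret. On this grid take
$$\kappa(x,y)=(dK)^k\sum_{1\le|I|\le k}\mathbf 1\{x^I=y^I\}.$$
The factor tables have at most $(dK)^k$ entries in total, so $\|f\|_\kappa\le1$. The kernel has rank at most $(dK)^k$, so again we may take $\sqrt{n\gamma}=\tilde O(d^{k/2}r_n)$.

In all cases $\max f-\min f=O(|\mathcal U|)$. We have $|\mathcal U|\le d^k$ in general. A graph of treewidth $\bar w$ has at most $2^{\bar w}d$ nonempty cliques, so $|\mathcal U|=O(d)$ for constant treewidth. Choose $\Delta$ accordingly and apply Theorems 1 and 2. ∎

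## Appendix D: Proof of Theorem 3

(a) Grohe (2007) shows that binary constraint satisfaction with constraint graph in $\mathcal G$, parameterized by the size of the graph, is W[1]-hard. Given an instance, let $f$ count the satisfied constraints and simulate the noise. For $n=\lceil(dK)^{c^2}\rceil+1$, the regret bound is below $n$. Since $f$ is integer-valued, some query maximizes $f$. Checking all queries decides the instance in randomized polynomial time.

(b) Given a Boolean formula $\phi:\{0,1\}^d\to\{0,1\}$, take $f=\phi$ and $\kappa(x,y)=\phi(x)\phi(y)$. Then $\|f\|_\kappa\le1$, and $\gamma=1+\ln(1+n)$ is admissible. Choose $n=\mathrm{poly}(d)$ so that the regret bound is below $n$.

Run the algorithm for $(dn)^c$ steps. Answer "satisfiable" if it has queried a satisfying assignment or has not finished. If $\phi$ is unsatisfiable, then $f=0$ has treewidth $0$, so the algorithm finishes with probability at least $2/3$. If $\phi$ is satisfiable, a complete execution queries a satisfying assignment with probability at least $2/3$. In both cases the answer is correct with probability at least $2/3$. ∎
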